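\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cm}[thm]{Claim}

\title{Circulant TSP: Stretched-Exponential Bounds on the Vertices of the Edge-Length Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{edge-length polytope} $EL(n)$ is the convex hull of the vectors that count the edges of each length in a Hamiltonian cycle on $n$ points around a circle. Optimizing over it is the \emph{Circulant Traveling Salesman Problem}. Gutekunst proved that $EL(n)$ has $n^{\Omega(\log n)}$ vertices when $n$ is a power of 2. We raise this bound to $n^{\Omega(n^{1/4})}$. The new bound also holds for the powers of any fixed prime and for infinitely many products of four primes, and the same construction gives superpolynomially many vertices on a set of integers $n$ of density 1. In the other direction, we show for every $n$ that a vertex of $EL(n)$ has at most $45n^{2/3}$ nonzero coordinates, so that there are $n^{O(n^{2/3})}$ vertices. For powers of 2, the number of vertices is therefore neither quasipolynomial nor exponential in $n$.
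\end{abstract}

\section{Introduction}

This paper asks how many essentially different optimal solutions can occur in \emph{circulant TSP}. In this special case of the Traveling Salesman Problem, $n$ cities are spaced evenly around a circle. The cost of an edge is determined by its \emph{length}, the number of positions that separate its ends. The problem goes back to work of Garfinkel \cite{Gar77} on wallpaper waste. Bach, Luby, and Goldwasser (see Gilmore, Lawler, and Shmoys \cite{Gil85}) showed that a greedy algorithm finds a cheapest Hamiltonian path, but closing a path into a cycle brings in the arithmetic of $n$. Efficient algorithms are known when $n$ is prime (Garfinkel \cite{Gar77}), when $n$ is the square of a prime (Beal, Bouabida, Gutekunst, and Rustad \cite{Bea24}), and when only two lengths have finite cost (Gutekunst, Jin, and Williamson \cite{GJW}).

The cost of a tour depends only on how many edges of each length it has. Gutekunst and Williamson \cite{GW} introduced the convex hull of these count vectors, the \emph{edge-length polytope} $EL(n)$. Gutekunst \cite{Gut25} then studied its number of vertices, which we call $V(n)$. He found that $V(n)$ has order $n$ for primes and order $n^{3/2}$ for squares of primes. His main theorem states that $V(n)>\frac14 n^{(\log_2 n-3)/2}$ when $n\geq 16$ is a power of 2. To our knowledge this is the best lower bound so far, and the only general upper bound is the count $2^{O(n)}$ of all nonnegative integer vectors with sum $n$.

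We improve both bounds. For powers of 2, we prove that
\[
n^{\Omega(n^{1/4})}\leq V(n)\leq n^{O(n^{2/3})}.
\]
The upper bound holds for every $n$. The lower bound needs only that $n$ have factors of suitable sizes. In particular, it holds for infinitely many products of four primes, which bears on the question in \cite{Gut25} of whether $V(n)$ is governed by the number of factors of $n$.

The vertices constructed in \cite{Gut25} come from greedy paths, and each uses at most $\log_2 n$ lengths. There are only $n^{O(\log n)}$ count vectors that sparse, so a much larger bound requires a different kind of tour. We find a face of $EL(n)$ on which a parity obstruction forces every tour to split into two loops. One loop is rigid, and it confines the other to a short interval. Inside an interval a long step has few possible positions, and this leads to vertices that use $\Omega(n^{1/4})$ different lengths. For the upper bound, we show that a tour with too many different lengths can be rebuilt more cheaply around a few of its edges.

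Several ingredients come from earlier work. Greco and Gerace \cite{GG07} used the fact that a coset can be traversed in two directions, which gives a congruence for closing a tour (see also \cite{GJW}). Both of our bounds rely on such congruences. Comparing a directed Hamiltonian cycle with a translation, and finding parity obstructions that way, goes back to Rankin \cite{Ran48}; see also Locke and Witte \cite{LW99}. As in \cite{Gut25}, we obtain many vertices by fixing the shape of a tour and varying the lengths that realize it.

\subsection{Outline}

Section \ref{sec:bg} collects facts about cosets, greedy paths, and sumsets. Section \ref{sec:el} defines $EL(n)$ and states our results. Section \ref{sec:zig} constructs \emph{zigzag tours}, and Section \ref{sec:lb} turns them into distinct vertices. Section \ref{sec:ub} proves the upper bound and is independent of Sections \ref{sec:zig} and \ref{sec:lb}.

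\section{Background and Notation}\label{sec:bg}

\subsection{Circulant TSP and Cosets}

The cities are the elements of $\Z_n$, where $n\geq 3$, and a \emph{tour} is a Hamiltonian cycle on them. Let $d=\lfloor n/2\rfloor$. The \emph{length} of an edge $\{x,y\}$ is the number in $\{1,\dots,d\}$ that is congruent to $\pm(x-y)$. An instance assigns a cost $c(f)$ to each length $f$. A walk that moves from $x$ to $x+f$ takes the \emph{step} $f$, and the sum of its steps is its \emph{displacement}. We write $\equiv_q$ for congruence modulo $q$.

A tour must leave every coset of a proper subgroup. This gives the following standard bound.

\begin{cm}\label{cm:coset}
Let $H$ be a subgroup of $\Z_n$ of index $g>1$. Every tour has at least $g$ edges with length outside $H$. If it has exactly $g$, then it visits each coset of $H$ in one unbroken stretch.
\end{cm}

\subsection{Greedy Hamiltonian Paths}\label{sec:greedy}

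Suppose that the costs are distinct. Put $H_0=\{0\}$. As long as $H_{i-1}\neq\Z_n$, let $a_i$ be the cheapest length outside $H_{i-1}$, and put
\[
H_i=H_{i-1}+\langle a_i\rangle,\qquad g_i=n/|H_i|,\qquad k_i=|H_i|/|H_{i-1}|.
\]
We also put $g_0=n$. Note that $c(a_1)<c(a_2)<\cdots$. The paths of Bach, Luby, and Goldwasser \cite{Gil85} can be described recursively.

\begin{defn}
An {\bf $H_0$-path} is a single city. An {\bf $H_i$-path} consists of $k_i$ successive $H_{i-1}$-paths joined by steps $+a_i$.
\end{defn}

An $H_i$-path can start at any city, and it covers that city's coset of $H_i$. Steps taken inside a coset do not affect which coset comes next. We may therefore replace the steps that cover one coset by any other steps that cover it, and the result is still a path. We will need three variations.

\begin{cm}\label{cm:var}
Let $i\geq 1$.
\begin{enumerate}
\item[(a)] Joining the parts of an $H_i$-path by $-a_i$ instead of $+a_i$ adds $\gamma_i=-2(k_i-1)a_i$ to its displacement. The elements $\gamma_1,\dots,\gamma_i$ generate $2H_i$.
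\item[(b)] For a length $f\in H_i\setminus H_{i-1}$, a coset of $H_i$ can be covered by a path with the lengths of an $H_i$-path, except that one $a_i$ is replaced by $f$.
\item[(c)] For $f\notin H_i$, two cosets $C$ and $C+f$ of $H_i$ can be covered by one path with both ends in $C$. It has the lengths of two $H_i$-paths, less one $a_i$, together with two steps $\pm f$.
\end{enumerate}
\end{cm}

\begin{proof}
Since $k_ia_i\in H_{i-1}$, we have $\gamma_i\in 2a_i+2H_{i-1}$, and (a) follows by induction. For (b), write $f\in ba_i+H_{i-1}$ with $1\leq b<k_i$, and visit the cosets of $H_{i-1}$ in the order
\[
(b-1)a_i,\ \dots,\ a_i,\ 0,\ ba_i,\ (b+1)a_i,\ \dots,\ (k_i-1)a_i.
\]
For (c), visit them in the order $0,\ f,\ f+a_i,\ \dots,\ f+(k_i-1)a_i,\ (k_i-1)a_i,\ \dots,\ a_i$.
\end{proof}

\subsection{Sumsets}

Kneser's theorem \cite{Kne53} says that nonempty subsets $X,D$ of a finite abelian group satisfy $|X+D|\geq|X+A|+|D+A|-|A|$, where $A$ is the stabilizer of $X+D$. We use two known consequences (compare Olson \cite{Ols84}).

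\begin{prop}\label{prop:kneser}
Let $D$ generate a finite abelian group $\Gamma$, with $0\in D$.
\begin{enumerate}
\item[(a)] Every element of $\Gamma$ is a sum of at most $2|\Gamma|/|D|$ elements of $D$.
\item[(b)] If $D=-D$, then the graph on $\Gamma$ that joins elements differing by a member of $D$ stays connected when fewer than $|D|/2$ elements are removed.
\end{enumerate}
\end{prop}

\begin{proof}
If $X+D\neq\Gamma$, then $A\neq\Gamma$, so $D$ meets at least two cosets of $A$. Hence $|X+D|\geq|X|+|D|/2$. For (a), apply this to $D$, $D+D$, and so on. For (b), suppose that removing $U$ disconnects the graph, and let $X$ be a component. Then $X+D\subseteq X\cup U\neq\Gamma$, so $|U|\geq|D|/2$.
\end{proof}

\section{The Edge-Length Polytope $EL(n)$}\label{sec:el}

The \emph{edge-length vector} of a tour is $(t_1,\dots,t_d)$, where $t_i$ counts its edges of length $i$. The polytope $EL(n)$ is the convex hull of these vectors. We will locate its vertices by passing to smaller and smaller faces.

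\begin{defn}
A nonempty set of tours is {\bf facial} if it consists of all tours whose edge-length vectors lie in some face of $EL(n)$.
\end{defn}

The set of all tours is facial. If a linear inequality in $t$ holds throughout a facial set and is tight for some member, then the members for which it is tight form another facial set. Every facial set contains a tour whose edge-length vector is a vertex of $EL(n)$.

Our main result is the following.

\begin{thm}\label{thm:lb}
Let $n=2^k$ with $k\geq 24$, and let $R=2^{\lfloor k/4\rfloor-2}$. Then
\[
V(n)\geq(2R)^{\lfloor R/5\rfloor-1}>\left(\frac{n^{1/4}}{4}\right)^{n^{1/4}/35-2}.
\]
\end{thm}

We have not optimized the constants. The bound of \cite{Gut25} is better for small $k$, and ours is better for all $k\geq 48$. Our second result limits how much further one can go.

\begin{thm}\label{thm:ub}
For every $n\geq 3$, each vertex of $EL(n)$ has at most $45n^{2/3}$ nonzero coordinates. Consequently $V(n)\leq n^{90n^{2/3}}$.
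\end{thm}

Theorem \ref{thm:lb} is a case of a bound for general factorizations.

\begin{prop}\label{prop:gen}
Let $q\geq 3$, $L\geq 1$, $R\geq 5L+3$, and $\rho\geq(q+1)(2L+2)$ be integers with $\gcd(q,2L+1)=1$. Put $m=qR\rho$. If $m$ divides $n$ and $n\geq 4m^2$, then $V(n)\geq\rho^L$.
\end{prop}

\begin{cor}\label{cor:other}
The following bounds hold.
\begin{enumerate}
\item[(a)] Let $P$ be the largest prime factor of $n$. If $X=n^{1/4}/(3P^2)\geq 20$, then $V(n)\geq X^{X/5-3}$.
\item[(b)] $V(n)\geq n^{\Omega(n^{1/4})}$ along an infinite sequence of products of four primes.
\item[(c)] For $0<\varepsilon<1/400$, the set of $n$ with $V(n)<2^{n^\varepsilon}$ has upper density $O(\sqrt\varepsilon)$. In particular, $V(n)\geq n^{\log n}$ on a set of density $1$.
\end{enumerate}
\end{cor}

The proof of Proposition \ref{prop:gen} has two parts. Section \ref{sec:zig} builds one tour for each of $\rho^L$ codes. Section \ref{sec:lb} places each of these tours in a facial set whose members all reveal the code.

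\section{Intermezzo: Zigzag Tours}\label{sec:zig}

In this section and the next, $q,L,R,\rho,m,n$ are as in Proposition \ref{prop:gen}. Put
\[
r=qR,\qquad M=R\rho,\qquad N=r-q-(2L+1),
\]
so that $m=qM=r\rho$ and $0<N<M$. We call the residue classes modulo $m$ \emph{fibers}. Contracting each fiber to a point turns $\Z_n$ into $\Z_m$. We call the classes modulo $r$ \emph{rows} and the classes modulo $q$ \emph{blocks}. Adding $q$ permutes the $R$ rows of a block cyclically, and \emph{consecutive} rows are consecutive in this order.

\subsection{Choosing the Lengths}

Consider the closed sequence
\begin{equation}\label{eq:zig}
-L,\ L,\ -(L-1),\ L-1,\ \dots,\ -1,\ 1,\ 0,\ 2L+1,\ -L.
\end{equation}
Its successive differences are
\[
(b_1,\dots,b_{2L+2})=(2L,\ -(2L-1),\ \dots,\ 2,\ -1,\ 2L+1,\ -(3L+1)).
\]
Put $b_0=1$. Because $R\geq 5L+3$, the numbers $b_0,\dots,b_{2L+2}$ are distinct and nonzero modulo $R$, and neither of the last two is congruent to an integer in $[-2L,2L]$.

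Fix integers $\lambda_1,\dots,\lambda_{2L+2}\geq q+1$ with sum $\rho$. Let $v_0=1$, and let $v_j=b_j+\lambda_jR$ for $j\geq1$. Then
\begin{equation}\label{eq:v}
v_j>r>N\quad(j\geq 1),\qquad v_1+\dots+v_{2L+2}=M.
\end{equation}
For example, take $q=3$, $L=2$, $R=13$, and $\rho=24$. The sequence \eqref{eq:zig} is $-2,2,-1,1,0,5,-2$. We get $(v_1,\dots,v_6)=(56,49,54,51,57,45)$, with sum $M=312$, and $N=31$.

\begin{defn}
A {\bf code} is a vector $\omega\in\{1,\dots,\rho\}^L$. Given a code, let $w_{2i-1}=2q\omega_i-1$ for $1\leq i\leq L$, and let $w_j=2q-1$ for all other $j\in\{0,\dots,2L+2\}$. Define
\begin{align*}
s_j&=r+qv_j+mw_j, & W&=Nw_0+w_1+\dots+w_{2L+2},\\
\Lambda&=(m-q)r+q(N+M)+mW, & z&=-(\Lambda+m^2)/q.
\end{align*}
The {\bf allowed lengths} are $m$, $r$, $|z|$, and $s_0,\dots,s_{2L+2}$.
\end{defn}

Since $N+2L+2=r-q+1$, we have
\begin{equation}\label{eq:lambda}
\Lambda=(m-r-1)r+Ns_0+s_1+\dots+s_{2L+2}.
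\end{equation}

\begin{cm}\label{cm:arith}
For every code:
\begin{enumerate}
\item[(a)] $W\equiv_2 r-q+1$, $\ \gcd(z,q)=1$, and $q(z-r)\equiv_m-qN$.
\item[(b)] $0<\Lambda<m^2$.
\item[(c)] The allowed lengths are distinct and lie in $\{1,\dots,d\}$. Each $s_j$ is the only allowed length congruent to $qb_j$ modulo $r$.
\end{enumerate}
\end{cm}

\begin{proof}
The number $W$ is a sum of $r-q+1$ terms, each congruent to $-1$ modulo $2q$. Thus $W\equiv_2r-q+1$ and $W\equiv_q-1$. Expanding the definition gives
\[
z=r-N-M(m+r+1+W).
\]
Hence $z\equiv_q-N\equiv_q2L+1$, and (a) follows.

For (b), we have $\Lambda<m(r+1+W)$ and $W\leq 2qr+2qL\rho$. Since $\rho\geq4(q+1)$, we get $r+1+2qr\leq m/2$. Since $R\geq5L$, we get $2qL\rho\leq2m/5$. So $\Lambda<m^2$.

For (c), equation \eqref{eq:lambda} gives $s_j\leq\Lambda<n/4$, and $|z|<2m^2/3<n/2$. The numbers $s_j\equiv_rqb_j$ are distinct nonzero multiples of $q$ modulo $r$. The numbers $m$ and $r$ are distinct multiples of $r$, and $z$ is not a multiple of $q$.
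\end{proof}

\subsection{Building the Tour}

We use the basic fact behind subtour patching (see \cite{Gil85}). If $\sigma$ is a permutation and $\pi$ is a cycle whose points lie on different cycles of $\sigma$, then $\sigma\circ\pi$ joins those cycles into one and leaves the others unchanged.

\begin{prop}\label{prop:tour}
For every code $\omega$ there is a {\bf zigzag tour} $T_\omega$, that is, a tour with
\[
t_m=n-m,\quad t_{|z|}=q,\quad t_r=m-r-1,\quad t_{s_0}=N,\quad t_{s_1}=\dots=t_{s_{2L+2}}=1.
\]
\end{prop}

\begin{proof}
We first work in $\Z_m$. The cycles of $\sigma(x)=x+r$ are the rows. We patch them with two cycles $\pi_1$ and $\pi_2$.

To form $\pi_1$, start at $0$ and take $R-2L-2$ steps $q$, followed by a step $z-r$. Then, $q-1$ times, take $R-1$ steps $q$ followed by a step $z-r$. There are $N$ steps $q$ in all, so the walk closes by Claim \ref{cm:arith}(a). It passes through each block once because $\gcd(z,q)=1$. It therefore has exactly one point in every row, except that it misses $2L+1$ consecutive rows of the first block. Number the rows of that block by $\Z_R$, in order, so that the missed rows are $-L,\dots,L$.

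To form $\pi_2$, start in row $-L$ and take the steps $qv_1,\dots,qv_{2L+2}$. This walk closes by \eqref{eq:v}, and it visits the rows listed in \eqref{eq:zig}. Of these, only row $2L+1$ meets $\pi_1$. After translating $\pi_2$ by $r$ if necessary, the two cycles share no point.

By two applications of patching, $\sigma\circ\pi_1\circ\pi_2$ is a directed Hamiltonian cycle on $\Z_m$. Its steps are represented by the following integers: $q$ copies of $z$, $N$ copies of $s_0$, one copy of each other $s_j$, and $m-r-1$ copies of $r$. Their sum is $qz+\Lambda=-m^2$.

Now follow these $m$ steps in $\Z_n$. After each one, cover the current fiber with $n/m-1$ steps $-m$, which have displacement $+m$. The total displacement is $-m^2+m\cdot m=0$, so this is a tour.
\end{proof}

\section{Lower-Bounding the Vertices of $EL(n)$}\label{sec:lb}

Fix a code $\omega$. We construct facial sets $\F_1\supseteq\F_2\supseteq\F_3$, each containing $T_\omega$. The first one fixes the direction of every edge between fibers.

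\begin{cm}\label{cm:F1}
There is a facial set $\F_1\ni T_\omega$ whose tours use only allowed lengths and have the following property. When suitably oriented, each contracts to a directed Hamiltonian cycle on $\Z_m$ with $q$ steps $z$ and $m-q$ steps from $\{r,s_0,\dots,s_{2L+2}\}$, and these $m-q$ integers sum to $\Lambda$.
\end{cm}

\begin{proof}
Start with the tours that have $t_i=0$ for every length $i$ that is not allowed. For these, Claim \ref{cm:coset} gives $t_{|z|}\geq q$ and $n-t_m\geq m$. Keep the tours for which both inequalities are tight, as they are for $T_\omega$.

Such a tour visits each block once. As $q\geq 3$, it cannot enter a block by a step $z$ and leave by a step $-z$, or the reverse. We may thus orient it so that all $q$ steps between blocks equal $z$. The tour also covers each fiber in one stretch of edges of length $m$, and such a stretch has displacement $\pm m$.

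The other steps have the form $\pm r$ or $\pm s_j$. Let $\Sigma$ be their sum as an integer. Since the tour closes, $\Sigma+qz+\beta m\equiv_n0$ for some integer $\beta$ with $|\beta|\leq m$. Thus $\Sigma$ is congruent modulo $n$ to an integer in $[\Lambda,\Lambda+2m^2]$. By Claim \ref{cm:arith}(b), $\Lambda+2m^2-n<-\Lambda$. So either $\Sigma\geq\Lambda$ or $\Sigma<-\Lambda$, and therefore
\[
rt_r+\sum_js_jt_{s_j}\geq|\Sigma|\geq\Lambda.
\]
If the left side equals $\Lambda$, then $\Sigma=\Lambda$ and all of these steps are positive. Let $\F_1$ consist of the tours for which it does. By \eqref{eq:lambda}, $T_\omega$ is one of them.
\end{proof}

From now on we work with the contracted cycles, and we write $x_j=t_{s_j}$. A \emph{jump} is a step that changes rows, that is, a step $z$ or $s_j$. The next face forces one more jump than there are rows.

\begin{cm}\label{cm:F2}
The tours of $\F_1$ that satisfy $\sum_jv_jx_j=N+M$ and have exactly $r+1$ jumps form a facial set $\F_2\ni T_\omega$.
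\end{cm}

\begin{proof}
On $\F_1$ we have $(m-q)r+\sum_j(qv_j+mw_j)x_j=\Lambda$, which simplifies to
\begin{equation}\label{eq:knap}
\sum_jv_jx_j+M\sum_jw_jx_j=N+M+MW.
\end{equation}
In particular $\sum_jv_jx_j\equiv_MN$. There are at least $r$ jumps by Claim \ref{cm:coset}, so
\[
\sum_jv_jx_j\geq\sum_jx_j\geq r-q>N.
\]
Hence $\sum_jv_jx_j\geq N+M$ on $\F_1$. Keep the tours for which this is tight.

For these, \eqref{eq:knap} gives $\sum_jw_jx_j=W$. Every $w_j$ is odd, so $\sum_jx_j\equiv_2W\equiv_2r-q+1$. The number of jumps $q+\sum_jx_j$ thus differs from $r$, and it is at least $r+1$. Keep the tours for which this too is tight. Both inequalities are tight for $T_\omega$.
\end{proof}

The extra jump splits the cycle in two, and the two parts must close separately.

\begin{cm}\label{cm:interval}
For every tour in $\F_2$ there is a set $J$ of $2L+1$ consecutive rows of one block such that:
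\begin{enumerate}
\item[(a)] the cycle visits each row of $J$ once, and it visits these rows in one unbroken stretch;
\item[(b)] every step $s_j$ with $j\geq1$ starts or ends in $J$.
\end{enumerate}
\end{cm}

\begin{proof}
With $r+1$ jumps, one row is visited twice and all others once. The only step inside a row is $+r$. A row that is visited once is therefore traversed with displacement $-r$ in $\Z_m$. The remaining row is split into two directed paths, and adding $r$ to the end of either path gives the start of the other.

Removing these two paths leaves two parts of the cycle, which we call \emph{loops}. Each loop has displacement $r$ in $\Z_m$. A loop with $p$ jumps traverses $p-1$ whole rows, so
\begin{equation}\label{eq:loop}
\sum_{\text{jumps $f$ of the loop}}(f-r)\equiv_m0.
\end{equation}
Reducing modulo $q$ shows that the number of steps $z$ in a loop is a multiple of $q$. So one loop, the \emph{outer} loop, has all $q$ of them. The \emph{inner} loop has none and stays within one block.

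For the inner loop, \eqref{eq:loop} says that the values $v_j$ of its jumps sum to a multiple of $M$. This sum is positive and at most $N+M<2M$, so it equals $M$. The values $v_j$ in the outer loop then sum to $N$. By \eqref{eq:v}, the jumps of the outer loop are exactly $N$ steps $s_0$ and $q$ steps $z$.

Viewed on rows, the outer loop is thus a cycle through $N+q=r-(2L+1)$ rows. It enters each block once, and within a block it always moves to the next row. The $2L+1$ rows that it misses are visited by the inner loop. They therefore lie in one block and are consecutive. Let $J$ be the set of these rows.
\end{proof}

\begin{cm}\label{cm:F3}
There is a facial set $\F_3\subseteq\F_2$ on which $x_1=x_3=\dots=x_{2L-1}=1$.
\end{cm}

\begin{proof}
For a tour in $\F_2$, number the rows of $J$ as $-L,\dots,L$ in order. A step $s_j$ adds $b_j$ to the row number modulo $R$. The steps $s_{2L+1}$ and $s_{2L+2}$ cannot join two rows of $J$, and only two jumps have exactly one end in $J$. Hence $x_{2L+1}+x_{2L+2}\leq2$ on $\F_2$. Keep the tours for which this is tight. In these tours, every step $s_j$ with $1\leq j\leq2L$ goes from a row $y\in J$ to the row $y+b_j\in J$. There is no wrap-around, since $R>4L$.

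We now treat $i=L,L-1,\dots,1$ in turn. Let $j=2(L-i)+1$, so that $b_j=2i$. Suppose that every tour kept so far jumps from row $-i'$ to row $i'$ for each $i'$ with $i<i'\leq L$. Consider a step $s_j$ from row $y$ to row $y+2i$. The rows below $-i$ already have their outgoing jumps, so $y\geq-i$. The rows above $i$ already have their incoming jumps, so $y+2i\leq i$. Thus $y=-i$, which shows that $x_j\leq1$. Keep the tours with $x_j=1$. They all jump from row $-i$ to row $i$, so the induction continues.

Every inequality used is tight for $T_\omega$, so the final set is facial.
\end{proof}

\begin{proof}[Proof (of Proposition \ref{prop:gen})]
For each code, choose a tour in $\F_3$ whose edge-length vector $t$ is a vertex. By Claims \ref{cm:arith}(c) and \ref{cm:F3}, for $1\leq i\leq L$ the support of $t$ contains exactly one length congruent to $qb_{2i-1}$ modulo $r$. This length is
\[
s_{2i-1}=r+qv_{2i-1}+m(2q\omega_i-1).
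\]
So $t$ determines $\omega$, and the $\rho^L$ codes give distinct vertices.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:lb})]
Take $q=4$, $\rho=2R$, and $L=\lfloor R/5\rfloor-1$. Since $R\geq16$, we have $L\geq1$. Also $5L+3\leq R$ and $5(2L+2)\leq\rho$. The number $m=8R^2$ is a power of 2 with $4m^2=2^{4\lfloor k/4\rfloor}\leq n$. Proposition \ref{prop:gen} gives the first inequality, and $R>n^{1/4}/7$ gives the second.
\end{proof}

\begin{proof}[Proof (of Corollary \ref{cor:other})]
Suppose that $q$ is $4$ or an odd prime, that $R\geq X\geq20$ and $\rho\geq qX$, and that $m=qR\rho$ divides $n$ with $4m^2\leq n$. One of the values $L=\lfloor X/5\rfloor-1$ and $L=\lfloor X/5\rfloor-2$ has $\gcd(q,2L+1)=1$. Proposition \ref{prop:gen} then gives $V(n)\geq X^{X/5-3}$. It remains to choose the factors.

For (a), let $q$ be $4$ or an odd prime dividing $n$, so that $q\leq2P$. Multiply the remaining prime factors together one at a time to get $R\in[X,PX)$ and then $\rho\in[qX,qPX)$. Then $m<4P^4X^2<\sqrt n/2$.

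For (b), let $q=3$ and let $X=R$ be a large prime. By Bertrand's postulate there are primes $\rho\in(3R,6R)$ and $h\in(4m,8m)$. Take $n=3R\rho h=O(R^4)$.

For (c), we use the standard sieve bound that, for $2\leq y\leq y'\leq x$, only $O(x\log y/\log y')$ integers $n\leq x$ have no prime factor in $[y,y']$ (see \cite[Theorem 2.2]{HR74}). Hence, for large $x$, all but $O(\sqrt\varepsilon\,x)$ integers $n\leq x$ exceed $4x^{3/5}$ and have prime factors
\[
q\in[3,x^\varepsilon],\qquad R\in[x^{2\varepsilon},x^{\sqrt\varepsilon}],\qquad\rho\in[x^{2\sqrt\varepsilon},x^{1/10}].
\]
For these, $m\leq x^{3/10}$, and taking $X=x^{2\varepsilon}$ gives $V(n)\geq2^{x^\varepsilon}$. The last assertion follows by letting $\varepsilon\to0$.
\end{proof}

\section{Upper-Bounding the Vertices of $EL(n)$}\label{sec:ub}

We now prove Theorem \ref{thm:ub}, and we discard the notation of Sections \ref{sec:zig} and \ref{sec:lb}. Put $\nu=n^{1/3}$. Suppose for contradiction that some vertex has more than $45\nu^2$ nonzero coordinates. Then $n/2>45\nu^2$, so $\nu>90$. A vertex is optimal for an open set of cost vectors, so this vertex belongs to a tour $T$ that is optimal for some distinct costs. We will construct a cheaper tour.

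Use the chain of Section \ref{sec:greedy}. Let $j\geq0$ be the last index with $|H_j|\leq\nu$, and put
\[
H=H_j,\qquad m=n/|H|\geq\nu^2,\qquad a=a_{j+1}.
\]
The cosets of $H$ are now the \emph{fibers}. Let $S$ consist of the $\lceil20\nu^2\rceil$ cheapest lengths outside $H$. It contains $a$ and meets at least $20\nu$ classes modulo $H$. The subgroup $K=H+\langle S\rangle$ has index $g\leq n/|S|\leq\nu/20$.

We choose a \emph{base length} $u\in S$ whose order modulo $H$ is at least $20$. One exists, because a cyclic group has at most $190$ elements of smaller order. We take $u=a$ whenever $a$ qualifies. The \emph{rows} are the cosets of $H+\langle u\rangle$. Since $g_{j+1}<\nu^2$,
\begin{equation}\label{eq:cases}
\text{either $u=a$ and there are fewer than $\nu^2$ rows, or $m<19\nu^2$.}
\end{equation}

\subsection{What to Keep from an Optimal Tour}

The tour $T$ may need expensive edges to connect the cosets of $K$, and also to meet one parity condition. We first describe that condition.

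Let $D=\{s+u:s\in\pm S\}$ and $K^+=2H+\langle D\rangle$. This subgroup contains $2u$, and hence $2s$ for every $s\in S$. So it contains $2K$, and its index in the cyclic group $K$ is at most 2. Let $\chi:K\to\Z_2$ be the homomorphism with kernel $K^+$. By choosing an origin in each coset of $K$, extend $\chi$ to a function on $\Z_n$ with $\chi(x+f)=\chi(x)+\chi(f)$ for all $f\in K$.

\begin{defn}
The {\bf sign} of an edge $\{x,y\}$ is $\chi(x)+\chi(y)+\chi(u)\in\Z_2$. For a collection of edges, $\sgn$ denotes the sum of their signs.
\end{defn}

Translation by an element of $K$ preserves signs. An edge of length $f\in K$ has sign $\chi(f+u)$, so we may speak of the sign of such a length. The lengths in $S$ have sign $0$. Finally,
\begin{equation}\label{eq:sign}
\text{a walk with $p$ steps and displacement $\Delta\in K$ has sign $\chi(\Delta+pu)$.}
\end{equation}
In particular $\sgn(T)=0$.

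Let $E$ be the set of edges of $T$ with length outside $H$. Few of them need to be kept.

\begin{cm}\label{cm:F}
There is a set $F\subseteq E$ with $|F|\leq2g-1$ and $\sgn(F)=\sgn(E)$ that forms a connected multigraph with even degrees on the $g$ cosets of $K$. Loops are permitted.
\end{cm}

\begin{proof}
The set $E$ itself forms such a multigraph. Let $F_1$ be a spanning tree of it. To each edge attach its incidence vector modulo 2, together with its sign. These vectors lie in a space of dimension $g$ over $\Z_2$. Hence some $F_2\subseteq E\setminus F_1$ with at most $g$ edges has the same vector sum as $E\setminus F_1$. Take $F=F_1\cup F_2$.
\end{proof}

Next we simplify the edges inside fibers. Let $I$ be the multiset with $g_{i-1}-g_i$ copies of $a_i$ for each $1\leq i\leq j$, and $m$ copies of $a$. Its members in $H$ are the lengths used by one $H_j$-path in each fiber. A \emph{substitution} replaces one copy of some $a_i$, with $i\leq j$, either by $a_{i+1}$ or by a length in $H_i\setminus H_{i-1}$. A substitution never lowers the cost.

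\begin{cm}\label{cm:I}
There is a multiset $I'$, obtained from $I$ by at most one substitution, such that
\[
\sgn(I')=\sgn(F)\qquad\text{and}\qquad c(T)\geq c(I')+\sum_{e\in E}(c(e)-c(a)).
\]
\end{cm}

\begin{proof}
Let $I_T$ be the multiset of lengths of $T$, with every edge of $E$ recorded as $a$. Then $c(T)=c(I_T)+\sum_{e\in E}(c(e)-c(a))$. Since $a$ and $T$ have sign $0$, we also have $\sgn(I_T)=\sgn(E)=\sgn(F)$.

Let $N_i$ count the edges of $T$ with length outside $H_i$. By Claim \ref{cm:coset}, $N_i\geq g_i$. Starting from $I$, substitute $a_{i+1}$ for $a_i$ exactly $N_i-g_i$ times, for $i=1,\dots,j$ in order. This leaves $N_{i-1}-N_i$ copies of $a_i$ for each $i\leq j$, one for each edge of $T$ with length in $H_i\setminus H_{i-1}$. Substitutions of the second kind then produce $I_T$.

If $\sgn(I)=\sgn(I_T)$, take $I'=I$. Otherwise one of these substitutions changes the sign, and we apply only that one. In both cases $c(I')\leq c(I_T)$.
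\end{proof}

If $I'$ arises by substituting $a$ for $a_j$, we say that we are in the \emph{skipping case}.

\subsection{A Cycle Through the Fibers}

An edge with length outside $H$, taken up to translation by $H$, is an edge between two fibers. In this subsection we work in the resulting multigraph on $\Z_n/H$.

Choose an origin in each fiber. For a city $x$, let $\psi(x)\in H/2H$ be the class of the difference between $x$ and the origin of its fiber. The \emph{twist} of an edge $\{x,y\}$ is $\psi(x)+\psi(y)$, which is unchanged under translation by $H$. Along a closed walk on the fibers, the twists add up to the sum of the steps modulo $2H$.

For a fiber $x$, let $e_x$ be the \emph{base edge} $\{x,x+u\}$. The base edges form one cycle on each row. Let $\tau$ be their total twist.

\begin{defn}
A {\bf plan} is a list $f_1,\dots,f_p$ of elements of $\Z_n$ with $3\leq p\leq\nu/4$. It consists of the steps of an Euler tour of $F$ on the cosets of $K$, then some elements of $\pm S$, and then, in the skipping case only, a special entry $f_p=2u$. Its {\bf value} is $\eta=\sum_i(f_i+u)$.
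\end{defn}

\begin{prop}\label{prop:cycle}
Given a plan with value $\eta\in H$, there is a cycle $Z$ through all the fibers, or all but one in the skipping case, with the following properties.
\begin{enumerate}
\item[(a)] It consists of one $K$-translate of each edge of $F$, together with edges whose lengths are in $S$. Fewer than $19\nu^2$ of the latter have length different from $a$.
\item[(b)] Its total twist is $\tau+\eta$ modulo $2H$.
\end{enumerate}
\end{prop}

\begin{proof}
We first insert the plan into the base edges, and then merge the resulting cycles.

\medskip\noindent\emph{Inserting the plan.} Let $y_1$ be a fiber in the coset of $K$ where the Euler tour starts, and let $y_{i+1}=y_i+f_i+u$. Since $\eta\in H$, we have $y_{p+1}=y_1$, and we read indices modulo $p$. For $s_1,\dots,s_p\in S$ to be chosen below, put
\[
x_i=y_i+s_i,\qquad z_i=y_{i+1}+s_i+s_{i+1}.
\]
The walks
\[
x_i+u\xrightarrow{-u}x_i\xrightarrow{f_i}x_i+f_i\xrightarrow{u}x_i+f_i+u\xrightarrow{s_{i+1}}z_i\xrightarrow{u}z_i+u\xrightarrow{-s_i}x_{i+1}+u
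\]
join into a closed walk whose steps sum to $\eta$. Starting from the set of all base edges, delete the first, third, and fifth edge of each walk, and add the other three as new edges. For the special entry, replace the first three steps by two steps $u$ and delete both of those base edges. This isolates the fiber $x_p+2u$, which we set aside.

For each $i$ we have deleted a \emph{pair} of distinct edges $e_x$ whose positions $x$ are constants plus $s_i$, and also the edge $e_{z_i}$. We choose the $s_i$ so that two deleted edges that do not form a pair never have positions differing by $0$, $\pm u$, or $\pm2u$. Since $p\geq3$, each such difference is a constant plus a nonempty combination of the $s_i$ with coefficients $\pm1$. Choose $s_1,\dots,s_p$ in order, and enforce each condition when its last variable is chosen. A variable occurs in four of the $3p$ positions, and so in at most $12p$ differences. These exclude at most $60p\leq15\nu$ classes modulo $H$, whereas $S$ meets at least $20\nu$. So a choice is always available.

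The deleted edges are distinct, so every fiber not set aside still has degree 2. We have a family of disjoint cycles with total twist $\tau+\eta$. It satisfies:
\begin{equation}\label{eq:two}
\text{each cycle has at least two surviving base edges in every coset of $K$ that it meets.}
\end{equation}
This is clear for a row with no deleted edge. The deletions cut the other rows into arcs. Each arc has at least two edges, unless it lies between the two edges of a pair. In that case it has $x_i+u$ or $x_i+f_i+u$ as an end. A new edge joins that end to $z_{i-1}+u$ or $z_i$, which is an end of an arc with at least two edges in the same coset of $K$. This proves \eqref{eq:two}.

\medskip\noindent\emph{Merging the cycles.} Suppose that $e_x$ and $e_{x+s}$ survive and lie on different cycles, where $s\in\pm S$. A \emph{switch} replaces them by $\{x,x+s\}$ and $\{x+u,x+u+s\}$. It merges the two cycles and preserves \eqref{eq:two}. It also preserves the total twist, since the four edges form a closed walk whose steps sum to $0$.

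The cyclic group $K/(H+\langle u\rangle)$ is generated by $S$. By the construction of Section \ref{sec:greedy}, we can list the rows of each coset of $K$ so that successive rows differ by an element of $\pm S$. Call a row \emph{light} if it lost no base edge when the plan was inserted and has lost fewer than 8 to switches. All fibers of a light row lie on one cycle. Link two cycles if they contain successive light rows, and call the connected components of this relation \emph{clusters}.

Initially at most $3p$ cycles are not light rows. At most $3p$ rows are not light, so the light rows form at most $3p+g$ maximal runs. Hence there are at most $6p+g$ clusters.

Perform switches between different clusters for as long as possible. Each switch joins two clusters. A row that stops being light destroys at most two links, and after $k$ switches this has happened to at most $2k/8$ rows. The number of clusters is then at most $6p+g-k/2$, so $k<2(6p+g)$. When the process stops, the set $U$ of fibers $x$ for which $e_x$ has been deleted thus satisfies
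\[
|U|\leq3p+2k<27p+4g<10\nu.
\]

Suppose that two or more clusters remain. The translates of the edges of $F$ connect the cosets of $K$, so some coset meets two clusters. By \eqref{eq:two}, it contains surviving base edges of both. By Proposition \ref{prop:kneser}(b), applied in $K/H$, the fibers of this coset outside $U$ are connected by steps in $\pm S$. So some surviving $e_x$ and $e_{x+s}$ lie in different clusters, and the process has not stopped. Hence only one cluster remains.

Finally, go through the pairs of successive rows that are light at this point. Whenever the two rows lie on different cycles, perform a switch between them. Each of the two rows has lost at most 8 base edges by then, and there are at least 20 candidate pairs $e_x,e_{x+s}$, so a switch is available. This leaves a single cycle $Z$, and (b) holds.

For the count in (a), use \eqref{eq:cases}. If $m<19\nu^2$, there is nothing to prove. Otherwise $u=a$, and inserting the plan left fewer than $\nu^2+3p$ cycles. Each switch adds two edges, so fewer than $3p+2(\nu^2+3p)<3\nu^2$ edges of $Z$ are not base edges.
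\end{proof}

\subsection{Closing the Tour}

Given $Z$, follow its steps in $\Z_n$ and cover each fiber on the way with an $H_j$-path. If $I'\neq I$, make one of the following changes, according to the substitution.
\begin{itemize}
\item If $a_i$ was replaced by a length in $H_i\setminus H_{i-1}$, apply Claim \ref{cm:var}(b) to one $H_i$-path.
\item If $a_i$ was replaced by $a_{i+1}$ with $i<j$, alter one $H_{i+1}$-path. Cover its first and last cosets of $H_i$ together at the start, using Claim \ref{cm:var}(c) with $f=-a_{i+1}$. Then omit the last coset and the step into it.
\item In the skipping case, let $y$ be the fiber missed by $Z$. On reaching the fiber $y-u$, cover both fibers using Claim \ref{cm:var}(c) with $i=j$ and $f=u$.
\end{itemize}
We call the result the \emph{lifted walk}. It has $n$ steps, it visits every city once before its last step, and its displacement $\Delta$ lies in $H$. Its lengths in $H$ are exactly the members of $I'$ in $H$. By Proposition \ref{prop:cycle}(b),
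\begin{equation}\label{eq:delta}
\Delta\equiv\tau+\eta+\delta\pmod{2H},
\end{equation}
where $\delta$ is the total displacement of the inserted paths. Neither $\tau$ nor $\delta$ depends on the plan.

\begin{cm}\label{cm:plan}
There is a plan with value in $H$ whose lifted walk has $\Delta\in2H$.
\end{cm}

\begin{proof}
Let $\kappa=1$ in the skipping case and $\kappa=0$ otherwise. Begin with the steps of an Euler tour of $F$, any three elements of $S$, and the special entry if $\kappa=1$. This list has a value $\eta_0\in K$, and \eqref{eq:sign} gives
\[
\chi(\eta_0)=\sgn(F)+\kappa\chi(u).
\]
Apply Proposition \ref{prop:kneser}(a) to $\langle D\rangle$. By inserting at most $2n/|S|\leq\nu/10$ more elements of $\pm S$, we can move the value into any coset of $2H$ contained in $\eta_0+K^+$. The list then has at most $2g+3+\nu/10\leq\nu/4$ entries, so it is a plan.

Suppose first that $H\subseteq K^+$. Then each of the $n-m-\kappa$ members of $I'$ in $H$ has sign $\chi(u)$. By Claim \ref{cm:I}, $\sgn(F)=(n-m-\kappa)\chi(u)$. Thus $\chi(\eta_0)=\chi((n-m)u)=0$, because $(n-m)u\in H$. We can therefore place $\eta$ in any coset of $2H$ in $H$. By \eqref{eq:delta}, one such choice gives $\Delta\in2H$.

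Suppose instead that $H\not\subseteq K^+$. Then $\eta_0+K^+$ meets $H$, so some plan has its value in $H$. Its lifted walk has sign $\sgn(F)+\sgn(I')=0$. By \eqref{eq:sign}, $\chi(\Delta)=\chi(\Delta+nu)=0$. So $\Delta$ lies in $H\cap K^+$. This subgroup has index 2 in the cyclic group $H$, and so it equals $2H$.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:ub})]
Take the lifted walk from Claim \ref{cm:plan}. By Claim \ref{cm:var}(a), $-\Delta$ is a sum of fewer than $|H|$ terms from $\{\gamma_1,\dots,\gamma_j\}$. At least $m-2\geq|H|$ fibers are covered by unaltered $H_j$-paths. Use a different one of them for each term, and change it as in Claim \ref{cm:var}(a). This keeps all lengths and makes the displacement $0$, so we obtain a tour $T'$.

Let $\theta=\max_{s\in S}c(s)-c(a)$. By Proposition \ref{prop:cycle}(a), and allowing for two more edges of length $u$ in the skipping case,
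\[
c(T')\leq c(I')+\sum_{e\in F}(c(e)-c(a))+20\nu^2\theta.
\]
The tour $T$ uses more than $45\nu^2$ lengths. So the number of edges of $E\setminus F$ with length outside $S$ exceeds $45\nu^2-|H|-|S|-|F|>20\nu^2$. Each such edge has $c(e)-c(a)>\theta$, and every edge of $E$ has $c(e)\geq c(a)$. Claim \ref{cm:I} now gives $c(T)>c(T')$, contradicting the optimality of $T$.

Hence a vertex is described by at most $45n^{2/3}$ pairs, each consisting of a length and its multiplicity. There are fewer than $n^2$ possible pairs, so $V(n)\leq n^{90n^{2/3}}$.
\end{proof}

\section{Conclusions}

As $n$ runs through the powers of 2, Theorems \ref{thm:lb} and \ref{thm:ub} give
\[
\frac14-o(1)\leq\frac{\log\log V(n)}{\log n}\leq\frac23+o(1).
\]
We do not know whether this ratio converges, or to what limit. Corollary \ref{cor:other} shows that the polynomial counts for primes and squares of primes are exceptional, and that four prime factors can already give a stretched-exponential count. Our lower bound needs at least four prime factors, counted with multiplicity, so it leaves open the growth of $V(n)$ for $n=2p$ and $n=p^3$ with $p$ prime.

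\end{document}
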